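# How Often Does the Two-Step Proximal Algorithm Need Its Second Step?

Claude

*Autonomous unpublished manuscript*

**Abstract** Each iteration of the two-step proximal algorithm of Lyashko and Semenov applies one proximity operator twice. We ask at which iterations the second application can be omitted. We consider solvable pseudomonotone equilibrium problems of Lipschitz type in a Hilbert space, under the usual convexity and semicontinuity conditions. Weak convergence with a small constant step is guaranteed if and only if the iterations that keep the second step have lower Banach density greater than 1/2. The criterion extends to any bounded number of extra steps per iteration. If it fails, even by equality, then for every step size there is a problem in the plane on which the iterates tend to infinity. If the second step is taken independently with probability $p$, almost sure weak convergence for small steps is guaranteed if and only if $p>1/2$.

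**Keywords** Equilibrium problem • Two-step proximal algorithm • Pseudomonotonicity • Banach density • Moreau envelope • Convergence

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, whose inner product and norm are written $(\cdot,\cdot)$ and $\|\cdot\|$. A bifunction $F:C\times C\to\mathbb R$ defines the equilibrium problem [2]

$$\text{find } x\in C \text{ such that } F(x,y)\ge 0\quad \forall y\in C. \tag{1}$$

We write $EP(F,C)$ for its solution set and put $[t]_+=\max\{t,0\}$.

The simplest proximal method for (1) is $x_{n+1}=\operatorname{prox}_{\lambda F(x_n,\cdot)}x_n$ (see [4]). It diverges already on bilinear saddle point problems. The extragradient method [14] repairs this by using two functions $F(x,\cdot)$ in each iteration. Lyashko and Semenov [6], extending a scheme of Popov [13], showed that one function is enough if its proximity operator is applied twice:

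$$x_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_n,\qquad y_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_{n+1}.$$

Omitting the second application, that is, putting $y_{n+1}=x_{n+1}$, returns the divergent method. Since the two methods differ only in the repetition of one operation, one can choose between them at each iteration. *Which sequences of choices preserve convergence?*

We answer this for every bounded sequence $(k_n)$, where $k_n$ is the number of extra applications at iteration $n$. On solvable problems satisfying (A1)–(A5) below, weak convergence for small $\lambda$ is guaranteed exactly when the averages of $k_n$ over all sufficiently long intervals exceed $1/2$ by a fixed margin (Theorems 1 and 2). For example, the second step may be omitted at 49 iterations out of every 100, but not at every other iteration. Even a set of omissions of ordinary density zero can destroy convergence. For bounded independent identically distributed $k_n$, the criterion for almost sure convergence is $\mathbb E k_1>1/2$ (Theorems 1 and 3).

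The closest earlier results concern a constant extrapolation weight used at every iteration. For unconstrained bilinear games, the threshold $1/2$ for this weight follows from the stability conditions of Zhang and Yu [17], and it also appears in the calculations of Fujimoto, Abe and Ariu [5]. For optimistic multiplicative weights in matrix games, the sharp condition is that the two players' weights sum to more than one [12]. We know of no earlier criterion for arbitrary schedules, even for variational inequalities. Random omission of a proximal step is used in ProxSkip [10], where the omitted step handles a regularizer. Golden ratio algorithms [7, 16] use one proximal step per iteration, but take it from an averaged point, so they are outside the family studied here.

We use the following conditions from [6]:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)\ge0$ implies $F(y,x)\le0$ (pseudomonotonicity);
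- (A3) each $F(x,\cdot)$ is convex and lower semicontinuous;
- (A4) each $F(\cdot,y)$ is weakly upper semicontinuous;
- (A5) there are $a,b>0$ such that, for $x,y,z\in C$,
$$F(x,y)\le F(x,z)+F(z,y)+a\|x-z\|^2+b\|z-y\|^2 .$$

A sixth condition in [6] requires $F(u_n,w_n)\to0$ for bounded sequences with $\|u_n-w_n\|\to0$. Our convergence theorem does not need it, and our counterexamples satisfy it.

Mastroeni's Lipschitz-type condition (A5) [8] is only one-sided. For instance, $F(x,y)=|y-x|-2(y-x)$ on $[0,1]$ satisfies (A1)–(A5) with arbitrary $a,b>0$. Yet $F(x,\cdot)-F(x',\cdot)$ has Lipschitz constant $2$ whenever $x\ne x'$. Thus we cannot argue that the slopes change slowly from one iteration to the next. We use instead a variant of the regularized gap function [9], with a parameter that records the coming shortage of extra steps.

## 2 The Algorithm

For a proper convex lower semicontinuous function $g$ on $H$, the point $p=\operatorname{prox}_g x$ minimizes $g+\frac12\|\cdot-x\|^2$. It is characterized by

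$$g(w)\ge g(p)+(x-p,w-p)\quad\forall w\in H, \tag{2}$$

and $\operatorname{prox}_g$ is nonexpansive [1]. We extend each $F(x,\cdot)$ by $+\infty$ outside $C$.

Fix an integer $K\ge1$. A *schedule* is a sequence $k=(k_n)_{n\ge1}$ with values in $\{0,1,\dots,K\}$.

**Algorithm 1.** Choose $x_1,y_1\in C$ and $\lambda>0$. For $n\ge1$ put $g_n=\lambda F(y_n,\cdot)$ and $J_n=\operatorname{prox}_{g_n}$, and compute

$$x_{n+1}=J_nx_n,\qquad y_{n+1}=J_n^{\,k_n}x_{n+1}.$$

Here $J_n^0$ is the identity. The algorithm of [6] is the case $k_n\equiv1$.

*Remark 1.* For a variational inequality, $F(x,y)=(Ax,y-x)$, we have $J_nu=P_C(u-\lambda Ay_n)$, where $P_C$ is the metric projection. An iteration then uses one value of $A$ and $1+k_n$ projections.

Put $s_n=\|x_{n+1}-x_n\|$. By nonexpansiveness, every step within iteration $n$ has length at most $s_n$. Together with (2), this gives

$$\|y_{n+1}-x_{n+1}\|\le Ks_n,\qquad g_n(w)\ge g_n(y_{n+1})-s_n\|w-y_{n+1}\|\quad\forall w\in C. \tag{3}$$

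For a bounded nonnegative sequence $k$ define

$$d(k)=\lim_{T\to\infty}\ \frac1T\inf_{n\ge1}\sum_{j=n}^{n+T-1}k_j . \tag{4}$$

The infimum is superadditive in $T$, so the limit exists and equals the supremum over $T$. For a sequence of zeros and ones, $d(k)$ is the lower Banach density of $\{n:k_n=1\}$.

## 3 Convergence Results

For a proper convex lower semicontinuous $g$, consider the Moreau envelope

$$e(t,x)=\min_w\Big\{g(w)+\frac{\|w-x\|^2}{2t}\Big\}\quad(t>0),\qquad e(0,x)=g(x).$$

**Lemma 1.** *Let $x,x'\in\operatorname{dom}g$, $J=\operatorname{prox}_g$, $t\ge0$ and $\sigma>0$. Then:*

*(i) $e(\cdot,x)$ is convex and nonincreasing on $[0,\infty)$;*

*(ii) $e(t+\sigma,x')\le e(t,x)+\|x-x'\|^2/(2\sigma)$;*

*(iii) $e(t,Jx)\le e(t+2,x)$, and hence $g(J^mx)\le e(2m,x)$ for all integers $m\ge0$.*

The last inequality is the tight proximal point estimate of Taylor, Hendrickx and Glineur [15], with an arbitrary comparison point in place of a minimizer. Its factor $2$ produces the threshold $1/2$.

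*Proof.* Extend $\|w-x\|^2/(2t)$ to $t=0$ by the value $0$ at $w=x$ and $+\infty$ elsewhere. This function is jointly convex in $(t,w)$ and nonincreasing in $t$, which gives (i). Assertion (ii) is immediate for $t=0$. For $t>0$ it follows from $\|u+v\|^2/(t+\sigma)\le\|u\|^2/t+\|v\|^2/\sigma$.

For (iii), take $w\in\operatorname{dom}g$ and put $p=Jx$, $v=x-p$, $r=(p-w)/(t+1)$. By (2), $g(p)\le g(w)+(t+1)(v,r)$. Since $p-tr=(p+tw)/(t+1)$, convexity yields

$$e(t,p)\le g(p-tr)+\frac t2\|r\|^2\le g(w)+(v,r)+\frac t2\|r\|^2=g(w)+\frac{\|x-w\|^2-\|v-r\|^2}{2(t+2)}.$$

Drop the negative term and minimize over $w$. □

Let $e_n$ be the envelope of $g_n$. For a fixed $z\in C$ put

$$W_n(t)=\tfrac12\|x_n-z\|^2-e_n(t,x_n)+2\lambda a\|y_n-x_n\|^2 . \tag{5}$$

By Lemma 1(i), $W_n$ is concave and nondecreasing in $t$.

**Lemma 2.** *Assume (A3) and (A5). Let $0<\delta\le\frac12$, $R\ge K+1$ and $16\lambda(a+b)R^2\le\delta$. Then for $2K\le t\le 2R-1$,*

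$$W_{n+1}(t)\le W_n(t+1+2\delta-2k_n)+g_n(z)-\frac{\delta}{12}s_n^2, \tag{6}$$

$$\tfrac12\|x_{n+1}-z\|^2\le W_n(t)+g_n(z). \tag{7}$$

*Proof.* Inequality (2) for $x_{n+1}=J_nx_n$ and $w=z$ reads

$$\tfrac12\|x_{n+1}-z\|^2\le\tfrac12\|x_n-z\|^2+g_n(z)-g_n(x_{n+1})-\tfrac12s_n^2 . \tag{8}$$

Since $g_n(x_{n+1})+\frac12s_n^2=e_n(1,x_n)\ge e_n(t,x_n)$, this proves (7).

By (A5), for all $w\in C$,

$$g_{n+1}(w)\ge g_n(w)-g_n(y_{n+1})-\lambda a\|y_n-y_{n+1}\|^2-\lambda b\|y_{n+1}-w\|^2 . \tag{9}$$

From (3) we have

$$\|y_n-y_{n+1}\|^2\le2\|y_n-x_n\|^2+2R^2s_n^2,\qquad \|y_{n+1}-w\|^2\le2R^2s_n^2+2\|w-x_{n+1}\|^2 .$$

Moreover,

$$\frac1{2t}-\frac1{2(t+\delta)}\ge\frac{\delta}{8R^2}\ge2\lambda b.$$

Add $\|w-x_{n+1}\|^2/(2t)$ to both sides of (9), use these estimates, and minimize over $w$. We get

$$e_{n+1}(t,x_{n+1})\ge e_n(t+\delta,x_{n+1})-g_n(y_{n+1})-2\lambda a\|y_n-x_n\|^2-2\lambda(a+b)R^2s_n^2 . \tag{10}$$

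The function $f=e_n(\cdot,x_{n+1})$ is convex and $0\le2k_n\le t+\delta$. Therefore

$$f(2k_n)+f(t+\delta-2k_n)\le f(0)+f(t+\delta).$$

Here $f(0)=g_n(x_{n+1})$, and $f(2k_n)\ge g_n(y_{n+1})$ by Lemma 1(iii). Applying also Lemma 1(ii) with $\sigma=1+\delta$, we obtain

$$g_n(x_{n+1})+e_n(t+\delta,x_{n+1})-g_n(y_{n+1})\ge e_n(t+1+2\delta-2k_n,x_n)-\frac{s_n^2}{2(1+\delta)} . \tag{11}$$

Combine (8), (10), (11) and $2\lambda a\|y_{n+1}-x_{n+1}\|^2\le2\lambda aR^2s_n^2$. The result is (6), because

$$\frac12-\frac1{2(1+\delta)}-4\lambda(a+b)R^2\ge\frac\delta3-\frac\delta4=\frac{\delta}{12}. \qquad\square$$

We now prove convergence, treating deterministic and random schedules together. Assume (A1)–(A5) and $EP(F,C)\ne\emptyset$. The problem and the starting points are deterministic. Let $\mathcal F_n$ be the finite $\sigma$-algebra generated by $k_1,\dots,k_{n-1}$. The points $x_n,y_n,x_{n+1}$ are $\mathcal F_n$-measurable.

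Suppose that there are deterministic numbers $\kappa_n$, $\delta\in(0,\frac12]$ and $B\ge0$ such that

$$\mathbb E[k_n\mid\mathcal F_n]\ge\kappa_n,\qquad \sum_{j=n}^{n+T-1}\kappa_j\ge\Big(\frac12+\delta\Big)T-B\quad\text{for all }n,T\ge1, \tag{12}$$

and let

$$0<\lambda\le\frac{\delta}{16(a+b)(K+B+1)^2}. \tag{13}$$

Define

$$\tau_n=2K+\sup_{T\ge0}\sum_{j=n}^{n+T-1}(1+2\delta-2\kappa_j).$$

Then $2K\le\tau_n\le2K+2B$ and $\tau_n\ge\tau_{n+1}+1+2\delta-2\kappa_n$.

Take $z\in EP(F,C)$, so that $g_n(z)\le0$ by (A2). Apply Lemma 2 with $R=K+B+1$ and $t=\tau_{n+1}$. Since $W_n$ is concave and nondecreasing, Jensen's inequality gives

$$\mathbb E[W_{n+1}(\tau_{n+1})\mid\mathcal F_n]\le W_n(\tau_n)-\frac\delta{12}s_n^2 . \tag{14}$$

By (7), $W_n(\tau_n)\ge\frac12\|x_{n+1}-z\|^2$. Hence $(W_n(\tau_n))$ is a nonnegative supermartingale, and $\mathbb E\sum_n s_n^2\le12W_1(\tau_1)/\delta$. Almost surely, therefore, $W_n(\tau_n)$ converges, $(x_n)$ is bounded and $s_n\to0$. We work on this event.

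By (3), $\|y_n-x_n\|\to0$ and $\|y_{n+1}-y_n\|\to0$. Taking $w=x_{n+2}$ in (3) and (9) shows that $\liminf_n g_n(x_{n+1})\ge0$. By (2), there are then numbers $\varepsilon_n\to0$ such that

$$g_n(w)\ge-\varepsilon_n-s_n\|w-x_n\|\quad\forall w\in C. \tag{15}$$

Thus $\liminf_nF(y_n,w)\ge0$ for every $w\in C$. By (A4), every weak cluster point of $(y_n)$, and so of $(x_n)$, solves (1). From (15) and $g_n(y_n)=0$ we also get

$$-\varepsilon_n-\frac{\tau_ns_n^2}2\le e_n(\tau_n,x_n)\le\frac{\|y_n-x_n\|^2}{2\tau_n}.$$

So $e_n(\tau_n,x_n)\to0$, and (5) shows that $\|x_n-z\|$ converges.

To make the exceptional null set independent of $z$, we use the standard separability argument (see [3]). The iterates have countably many possible values, which span a separable closed subspace $H_0$. Almost surely, $\|x_n-z\|$ converges for all $z$ in a countable dense subset of $EP(F,C)\cap H_0$. It then converges for all $z\in EP(F,C)\cap H_0$.

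We finish with Opial's argument [11]. Any two weak cluster points $z,z'$ of $(x_n)$ lie in $EP(F,C)\cap H_0$, so $(x_n,z-z')$ converges. Its limit equals both $(z,z-z')$ and $(z',z-z')$, whence $z=z'$. We have proved the following theorem.

**Theorem 1.** *Let (A1)–(A5) hold and $EP(F,C)\ne\emptyset$. Under (12) and (13), almost surely the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to the same solution of (1), and $\sum_n\|x_{n+1}-x_n\|^2<\infty$. Condition (12) holds, in particular:*

*(a) for every deterministic schedule with $d(k)>\frac12$, taking $\kappa_n=k_n$, any $\delta\in(0,\frac12]$ smaller than $d(k)-\frac12$, and a suitable $B$;*

*(b) for independent identically distributed $k_n$ with $\mathbb Ek_1>\frac12$, taking $\kappa_n=\mathbb Ek_1$, $\delta=\min\{\frac12,\mathbb Ek_1-\frac12\}$ and $B=0$.*

*Remark 2.* Let the schedule be deterministic and let $F$ be monotone, that is, $F(x,y)+F(y,x)\le0$. Summing (6) and using (7) gives $-\sum_{n\le N}g_n(z)\le W_1(\tau_1)$ for every $z\in C$. Thus the usual ergodic rate survives the omissions:

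$$F\Big(z,\frac1N\sum_{n=1}^Ny_n\Big)\le\frac{W_1(\tau_1)}{\lambda N}.$$

*Remark 3.* Theorem 1(a) also holds for the weighted second step $y_{n+1}=\operatorname{prox}_{k_ng_n}x_{n+1}$ with real $k_n\in[0,K]$, where $k_n=0$ means $y_{n+1}=x_{n+1}$. Indeed, the proof uses only (3) and $g_n(y_{n+1})\le e_n(2k_n,x_{n+1})$. The former follows from monotonicity of $\partial g_n$, and the latter from Lemma 1(iii) applied to $k_ng_n$. In particular, every constant weight above $1/2$ gives convergence for small $\lambda$.

## 4 Divergence Results

Let $a,b,\lambda>0$ be arbitrary. We take $C=H=\mathbb C$ with $(u,w)=\operatorname{Re}(\bar uw)$. A point $x=e^{\rho+i\varphi}\ne0$ is identified with the point $(\rho,\varphi)$ of the flat cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$.

Choose $\beta\in[0,\frac12]$, $\varepsilon\in(0,1]$ and $\omega\in(0,2\varepsilon]$ with

$$2\varepsilon+\beta/3\le\lambda\min\{a,b\}. \tag{16}$$

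Call $\Omega:\mathbb C\setminus\{0\}\to[0,\omega]$ a *speed function* if it is $2\varepsilon$-Lipschitz on the cylinder. Given such a function, put $v(x)=i\Omega(x)x$ and $v(0)=0$, and define $F$ by

$$\lambda F(x,y)=-(v(x),y-x)+\beta\Big[(v(x),y-x)-\tfrac32|v(x)|^2\Big]_+ . \tag{17}$$

The second term is needed only to reach the critical density and beyond.

**Lemma 3.** *If $\Omega>0$, then $F$ is continuous, satisfies (A1)–(A5) with the constants $a,b$, and $EP(F,C)=\{0\}$.*

*Proof.* Away from $0$, the local Lipschitz constant of $v$ is at most $\omega+2\varepsilon$. As $v$ is continuous at $0$, it is $4\varepsilon$-Lipschitz. Continuity of $F$, (A1), (A3) and (A4) are now clear.

The first term of (17) satisfies (A5) with both constants equal to $2\varepsilon$, since

$$(v(z)-v(x),y-z)\le2\varepsilon\big(|x-z|^2+|z-y|^2\big).$$

The second term lies between $0$ and $\beta|y-x|^2/6$, so it satisfies (A5) with both constants equal to $\beta/3$. Hence (16) gives (A5) for $F$.

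Finally, $F(x,y)$ has the same sign as $-(ix,y)$, which is antisymmetric in $x,y$. This gives (A2) and the solution set. □

Start Algorithm 1 at $x_1=y_1\ne0$. Put $\omega_n=\Omega(y_n)$, $k_0=0$ and

$$\hat k_n=\begin{cases}(1-\beta)k_n,&k_{n-1}=0,\\ k_n,&k_{n-1}>0.\end{cases} \tag{18}$$

**Lemma 4.** *There are $D\ge2$ and $\bar\omega>0$, depending only on $K$, with the following property. If $\omega\le\bar\omega$, then for every speed function and every schedule the iterates are nonzero. Writing $x_n=e^{\rho_n+i\varphi_n}$, with $\varphi_{n+1}-\varphi_n$ the principal argument of $x_{n+1}/x_n$, we have*

$$|\arg(y_n/x_n)|\le D\omega,\qquad \big|\log|y_n|-\rho_n\big|\le D\omega^2, \tag{19}$$

$$\omega_n/2\le\varphi_{n+1}-\varphi_n\le2\omega_n,\qquad|\rho_{n+1}-\rho_n|\le D\omega(\varphi_{n+1}-\varphi_n), \tag{20}$$

$$\rho_{n+1}-\rho_n\ge\omega^2\big(\tfrac12-\hat k_{n-1}-D\omega\big)\quad\text{if } n\ge2 \text{ and } \omega_{n-1}=\omega_n=\omega. \tag{21}$$

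*Proof.* Let $v_n=i\omega_ny_n$. If $v_n\ne0$, put $\zeta(u)=(v_n,u-y_n)/|v_n|^2$. Then $J_nu=u+\sigma v_n$, where $\sigma$ minimizes

$$-\sigma+\beta\big[\zeta(u)+\sigma-\tfrac32\big]_++\tfrac12\sigma^2.$$

Thus $\sigma\in[1-\beta,1]$. Moreover, $\sigma=1$ if $\zeta(u)\le\frac12$, and $\sigma=1-\beta$ if $\zeta(u)\ge1$. Consequently

$$x_{n+1}=x_n+\sigma_nv_n,\qquad y_{n+1}=x_{n+1}+\ell_nv_n,\qquad \tfrac12\le\sigma_n\le1,\quad0\le\ell_n\le k_n .$$

If $v_n=0$, these formulas hold with $\sigma_n=1$ and $\ell_n=0$.

The ratios $q_n=y_n/x_n$ satisfy $q_1=1$ and

$$\frac{x_{n+1}}{x_n}=1+i\sigma_n\omega_nq_n,\qquad q_{n+1}=1+\frac{i\ell_n\omega_nq_n}{1+i\sigma_n\omega_nq_n}.$$

For $\omega<1/(4K)$, induction shows that the iterates are nonzero and $|q_n-1|\le4K\omega$. Hence $y_n/y_{n-1}=1+O(\omega)$, where all implied constants in this proof depend only on $K$. For small $\omega$ it follows that $(v_n,v_{n-1})\ge0$.

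Since $x_1=y_1$ and $x_n-y_n=-\ell_{n-1}v_{n-1}$ for $n\ge2$, we get $\zeta(x_n)\le0$ whenever $v_n\ne0$. So $\sigma_n=1$. If in addition $k_{n-1}=0$, then $\zeta(x_n)=0$ and $\zeta(x_{n+1})=1$, whence $\ell_n=(1-\beta)k_n$. In all cases $\ell_n\le\hat k_n$.

The recursions now give

$$q_n=1+i\ell_{n-1}\omega_{n-1}+O(\omega^2),\qquad \log\frac{x_{n+1}}{x_n}=i\omega_n+\tfrac12\omega_n^2-\ell_{n-1}\omega_{n-1}\omega_n+O(\omega^2\omega_n),$$

with the terms containing $\ell_{n-1}$ absent for $n=1$. These expansions imply (19)–(21). □

**Lemma 5.** *Suppose that $d(k)\le\frac12$ and $\beta>0$, or that $d(k)<\frac12$ and $\beta=0$. Then there is $\gamma\in(0,\frac12)$ such that, for every $T$, infinitely many $N\ge2$ satisfy*

$$\sum_{n=N}^{N+t-1}\big(\tfrac12-\hat k_{n-1}\big)\ge\gamma t\qquad(t=1,\dots,T). \tag{22}$$

*Proof.* We first show that $d(\hat k)<\frac12$. This is clear if $d(k)<\frac12$, so let $d(k)=\frac12$. Then the runs of zeros in $k$ have length at most some $Z$. For every $T$ there is an interval of length $T$ on which $\sum k_n\le T/2$. It contains at least $T/2$ zeros, and hence at least $T/(2Z)-1$ indices with $k_{n-1}=0<k_n$. Therefore $d(\hat k)\le\frac12-\beta/(2Z)$.

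Choose $\gamma>0$ with $d(\hat k)<\frac12-\gamma$. Suppose that, for some $T$, (22) fails for all large $N$. Then a tail of $\hat k$ splits into consecutive blocks of length at most $T$, each with mean above $\frac12-\gamma$. This gives $d(\hat k)\ge\frac12-\gamma$, a contradiction. □

Under the hypotheses of Lemma 5 we now construct a speed function for which the trajectory escapes. The trajectory will wait in a small region of low speed until a stretch satisfying (22) begins. It will then make one turn around the origin, gain radius, and wait again.

*The waiting regions.* Put

$$c=\gamma/5,\qquad\alpha=D\omega,\qquad\eta=c\varepsilon\omega,\qquad T=\lceil4\pi/\eta\rceil .$$

We take $\omega$ small in terms of $K,\gamma,\varepsilon$. In particular, we require $\omega\le\bar\omega$, $\alpha\le\frac14$, $D\omega<\gamma$ and $9D^2\omega\le c$. By (20), $(\varphi_n)$ is nondecreasing and its increments are at most $\alpha$.

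On the cylinder, with $\varphi\in[-\pi,\pi]$, define

$$\Omega_0=\min\{\omega,\ \eta+\varepsilon[\,|\varphi|-3\alpha]_+\},$$

$$Q_r=\{|\rho-r|\le c\omega,\ |\varphi|\le2\alpha\},\qquad \chi_r=[\eta-\varepsilon\operatorname{dist}(\cdot,Q_r)]_+ .$$

The function $\chi_r$ equals $\eta$ on $Q_r$. It vanishes unless $|\rho-r|<2c\omega$ and $|\varphi|<3\alpha$. Suppose that $r_{j+1}\ge r_j+4c\omega$ and $\mu_j\in[0,1]$. Then at each point at most one $\chi_{r_j}$ is nonzero, so every finite or infinite expression

$$\Omega=\Omega_0-\sum_j\mu_j\chi_{r_j} \tag{23}$$

is a speed function. It is positive if all $\mu_j<1$.

*One turn.* Let $\Omega$ have the form (23). Suppose that $N$ satisfies (22) and $\varphi_N=2\pi j+4\alpha$. Let $n'$ be the first index with $\varphi_{n'}\ge2\pi(j+1)-4\alpha$.

For $N\le n<n'$, (19) shows that $y_n$ lies outside the sector $|\varphi|<3\alpha$. Hence $\omega_n=\Omega_0(y_n)\in[\eta,\omega]$. By (20), $n'$ is finite and

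$$2/\omega\le n'-N\le T.$$

If $\omega_n<\omega$, then $\varphi_n$ is within $\omega/\varepsilon$ of an end of the interval $[2\pi j+4\alpha,\,2\pi(j+1)-4\alpha]$. The angular increments are at least $\eta/2$, so this happens for at most $4/(c\varepsilon^2)+2$ indices. Thus (21) applies to all $n\in[N,n')$ apart from a number of exceptions bounded independently of $\omega$. At each exception, $\rho_{n+1}-\rho_n\ge-2D\omega^2$ by (20). Summing and using (22), we obtain

$$\rho_{n'}-\rho_N\ge\omega^2(\gamma-D\omega)(n'-N)-O(\omega^2)\ge2\gamma\omega-O(\omega^2)\ge\gamma\omega . \tag{24}$$

The implied constants depend only on $K,\gamma,\varepsilon$. We fix $\omega$ small enough for the last inequality to hold.

*The induction.* Start at $x_1=y_1=e^{-4i\alpha}$, with $\varphi_1=-4\alpha$. At stage $j\ge0$ we have the positive speed function $\Omega_j=\Omega_0-\sum_{l<j}\mu_l\chi_{r_l}$. For its trajectory, let $n_j$ be the first index with $\varphi_{n_j}\ge2\pi j-4\alpha$, and put $r_j=\rho_{n_j}$. In particular, $n_0=1$.

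The induction hypothesis is that, for each $l<j$, we have $r_{l+1}\ge r_l+4c\omega$ and there is $N_l\in(n_l,n_{l+1})$ with $\varphi_{N_l}=2\pi l+4\alpha$.

For $l\le j$, estimates (19) and (20) give

$$|\rho_n-r_l|\le c\omega,\quad\big|\log|y_n|-r_l\big|\le c\omega\qquad\text{if } n\ge n_l \text{ and } \varphi_n\le2\pi l+4\alpha, \tag{25}$$

because both left sides are at most $9D^2\omega^2$.

It follows that $\chi_{r_j}(y_n)=0$ for all $n<n_j$. Indeed, if $n_l\le n\le N_l$ with $l<j$, then $\log|y_n|\le r_j-3c\omega$. If $N_l\le n<n_{l+1}$, then $y_n$ is outside the sector $|\varphi|<3\alpha$. Therefore replacing $\Omega_j$ by $\Omega_j-\mu\chi_{r_j}$, $\mu\in[0,1]$, leaves the iterates with indices up to $n_j$ unchanged. Estimate (25) holds for each of these trajectories.

For $\mu=0$ the speed function has a positive lower bound, so $\varphi_n\to\infty$. By Lemma 5, choose $N_j>n_j$ satisfying (22) and so large that $\varphi_{N_j}>2\pi j+4\alpha$.

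For $\mu=1$ the speed function vanishes on $Q_{r_j}$. If $\varphi_n$ ever reaches $2\pi j$, then at the first such index $\varphi_n\le2\pi j+\alpha$. By (19) and (25), both $x_n$ and $y_n$ lie in $Q_{r_j}$. Hence $J_n$ is the identity, and all later iterates equal $x_n$. So for $\mu=1$ we have $\varphi_{N_j}\le2\pi j+\alpha$.

The point $J_nu$ depends continuously on $(u,y_n,v_n)$, so $\varphi_{N_j}$ is continuous in $\mu$. There is therefore $\mu_j\in(0,1)$ for which $\varphi_{N_j}=2\pi j+4\alpha$. For this choice, (24) and (25) yield

$$r_{j+1}\ge r_j-c\omega+\gamma\omega=r_j+4c\omega .$$

This completes the induction.

Let $\Omega$ be the full sum (23). It is a positive speed function, and its trajectory agrees with that of stage $j$ up to the index $n_j$. We have $r_j\to\infty$, and (20) gives $\rho_n\ge r_j-D\omega(2\pi+\alpha)$ for $n_j\le n\le n_{j+1}$. Hence $|x_n|\to\infty$. Together with Lemma 3, this proves the converse of Theorem 1(a).

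**Theorem 2.** *Let $k$ be a bounded deterministic schedule with $d(k)\le\frac12$, and let $a,b,\lambda>0$ be arbitrary. There are a continuous bifunction on $\mathbb R^2\times\mathbb R^2$, satisfying (A1)–(A5) with the constants $a,b$ and having exactly one equilibrium, and starting points $x_1=y_1$, such that $\|x_n\|\to\infty$ in Algorithm 1. If $d(k)<\frac12$, the problem can be chosen to be a variational inequality with a Lipschitz pseudomonotone operator.*

Now let the $k_n$ be independent and identically distributed, and take $\Omega\equiv\omega$. By the strong law of large numbers, applied separately to even and odd indices, the averages of $\hat k_n$ converge almost surely to

$$m=\big(1-\beta\,\mathbb P(k_1=0)\big)\,\mathbb Ek_1 .$$

If $m<\frac12$, choose $\omega$ so small that also $D\omega<\frac12-m$. Then (21) shows that $|x_n|\to\infty$ almost surely.

If $\mathbb Ek_1\le\frac12$, then $\mathbb P(k_1=0)\ge\frac12$, and so $m<\frac12$ for every $\beta>0$.

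Next let $\mathbb P(k_1=1)=p=1-\mathbb P(k_1=0)$ with $\frac12<p\le\frac35$, and suppose that $\lambda\min\{a,b\}\ge2p-1$. Then $\beta=\frac52(2p-1)\le\frac12$ satisfies (16) for small $\varepsilon$, and

$$m=p-\beta p(1-p)\le p-\tfrac35(2p-1)<\tfrac12 .$$

We have obtained the following result.

**Theorem 3.** *Let the $k_n$ be bounded, independent and identically distributed, and let $a,b,\lambda>0$. Suppose that either*

*(a) $\mathbb Ek_1\le\frac12$; or*

*(b) $k_1\in\{0,1\}$, $p=\mathbb Ek_1\in(\frac12,\frac35]$, and $\lambda\ge(2p-1)/\min\{a,b\}$.*

*Then there is a deterministic continuous bifunction on $\mathbb R^2\times\mathbb R^2$, satisfying (A1)–(A5) with the constants $a,b$ and having $0$ as its only equilibrium, such that $\|x_n\|\to\infty$ almost surely for every start $x_1=y_1\ne0$.*

*Remark 4.* Let $a=b$, and take the second step independently with probability $p\in(\frac12,\frac35]$. Theorem 1 gives convergence for $\lambda\le(2p-1)/(256a)$, and Theorem 3 gives a counterexample for every $\lambda\ge(2p-1)/a$. Thus the linear dependence on $\delta$ in (13) has the right order.

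*Remark 5.* Let $\frac12<p<1$ and let $\lambda$ be small. By Theorem 1, on each solvable problem satisfying (A1)–(A5), almost every sequence of coin tosses gives convergence. However, almost every such sequence contains arbitrarily long runs of zeros. By Theorem 2, it therefore fails on some problem with the same constants.

## 5 Conclusion and Future Work

For bounded schedules and solvable problems satisfying (A1)–(A5), Algorithm 1 is guaranteed to converge weakly for small steps exactly when $d(k)>\frac12$. In other words, it needs more than $3/2$ proximal steps per iteration, uniformly over long intervals. For independent identically distributed schedules, the same threshold applies to the expected number of steps.

We have not determined the largest admissible step for a given schedule. The constant in (13) is not optimized, and for $k_n\equiv1$ the bound $\lambda<1/(4a+2b)$ of [6] is better. The best dependence on $B$ and the case of unbounded schedules also remain open.

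The waiting regions in Theorem 2 rely on the fact that a positive factor preserves pseudomonotonicity. Such a factor need not preserve monotonicity. It would be interesting to know whether a weaker notion of density gives the exact criterion for monotone problems.
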